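# Effective sample size for spatial point process intensity estimation with many rough Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing theory for sparse log-linear intensity models treats the expected number of points $\mu$ as the sample size. We determine what replaces it when the number $s$ of informative covariates grows as a power of $\mu$. The covariates are Gaussian fields of Matérn type with smoothness $\alpha<1$, and the point process satisfies a Poisson-type variance bound. The window, the number of covariates and the signal strength may all grow polynomially. We find the exact exponent of the minimax estimation error and show that the suitably tuned lasso and Dantzig selector attain it. For coefficients of comparable size and a known covariate distribution, we also find the sharp threshold for variable selection. With coefficients of order one in dimension $d$, it is $s=\mu^{d/(d+2\alpha)+o(1)}$, whatever the growth of the window. A second result concerns Poisson processes with arbitrary covariates on $n$ pixels. If $1+\log n\le s\le\mu$, then for most coefficient vectors with entries of order one the squared error is at least of order $s^2/(\mu\log n)$, rather than $s/\mu$.

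## 1. Introduction

A central task in the analysis of a point pattern, such as a map of trees or of disease cases, is to decide which spatial covariates govern the abundance of points. The usual model for the intensity on a window $D\subset\mathbb R^d$ is
$$\rho(u)=\exp\{\theta+\beta^\top z(u)\},\qquad z(u)=\{z_1(u),\dots,z_p(u)\}^\top. \tag{1}$$
It is fitted by the Poisson likelihood, whose score is unbiased for non-Poisson processes as well [21]. For large $p$ the likelihood is regularized [7, 9].

Choiruddin, Coeurjolly and Letué [8] studied the adaptive lasso and an adaptive linearized Dantzig selector in a framework with two new features. The expected number of points $\mu$ drives the asymptotics, so that infill and increasing domain limits are treated together. Moreover, the number $s$ of non-zero coefficients may diverge, with no bound on $\|\beta\|$. Under conditions that force $s=o(\mu^{1/5})$ and $p=o(\mu^{1/4})$, they obtain the oracle property and a rate of convergence that does not involve $s$.

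Their proofs need the sensitivity matrix, divided by $\mu$, to have eigenvalues bounded away from zero. This assumption is delicate precisely when $s$ diverges. Many informative covariates make $\log\rho$ fluctuate strongly. The points then gather in a small part of the window, where the covariates are hard to tell apart. How many covariate effects can be learned from one pattern, and how accurately, is therefore left open.

Related work does not settle this. The high-dimensional theory for Cox processes in [6] assumes an intensity bounded above and below. The nonparametric theory in [12] has a fixed number of covariates. The role of signal strength has been studied for logistic regression [14] and Poisson regression [17], with independent observations. The lower bounds of [15] hold for any design, but require a cumulant function with bounded second derivative, which excludes (1).

We make two contributions. Theorem 4.1 answers the question, up to factors $\mu^{o(1)}$, for rough stationary Gaussian covariates and processes obeying a Poisson-type variance bound, with polynomially growing dimensions. No assumption is made on the sensitivity matrix. We compute an effective sample size $\mu_*$ such that the minimax relative squared error is $\min(1,s/\mu_*)$. When $s$ is polynomially smaller than $\mu_*$, the suitably tuned lasso and Dantzig selector attain this rate. In the same range, adaptive versions that use the covariate distribution equal the oracle estimator, provided no non-zero coefficient is much smaller than average. When $s$ is polynomially larger than $\mu_*$, no selection rule does appreciably better than selecting nothing.

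Theorem 4.2 shows that the loss is not peculiar to Gaussian fields. For Poisson processes and arbitrary covariates on $n$ pixels, the eigenvalue assumption and the usual rate both fail for most coefficient vectors with entries of order one, once $s/\log n$ and $\mu$ diverge.

## 2. Background and framework

Let $X$ be a point process on $D$, and let $N(q)$ be its number of points in $q\subset D$. The covariates are observed on all of $D$. We replace the intercept in (1) by the expected number of points, and write
$$\rho=\mu f_{\beta_0},\qquad f_\beta(u)=\exp\{\beta^\top z(u)-\psi(\beta)\},\qquad \psi(\beta)=\log\int_De^{\beta^\top z(u)}\,du .$$
Here $\beta_0$ is the true parameter, and $S_0$ denotes its support. When $z$ is random, $\rho$ is the intensity given $z$, and probabilities refer to the pair $(z,X)$.

Limits are taken as $\mu\to\infty$, and all quantities may depend on $\mu$ unless stated otherwise. We put $L=\log\mu$. The letters $c,C$ denote positive constants, independent of $\mu$, which may change from line to line. The Euclidean norm is $\|\cdot\|$, and $x_+=\max(x,0)$.

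## 3. Methodologies

### 3.1 Standard methodology

After maximization over the intercept, the Poisson log-likelihood is, up to a constant, the concave function
$$\ell(\beta)=\sum_{u\in X}\log f_\beta(u).$$
Its gradient is denoted by $\mathbf U(\beta)$. The sensitivity matrix per point is $\mathbf A(\beta)=\nabla^2\psi(\beta)$, the covariance matrix of $z$ under the density $f_\beta$. The *oracle estimator* maximizes $\ell$ over vectors supported in $S_0$.

### 3.2 Lasso and Dantzig selector

For $\lambda>0$, the lasso and the Dantzig selector [3, 5] are
$$\hat\beta_{\rm L}\in\arg\max\{\ell(\beta)-\lambda\|\beta\|_1\},\qquad 
\hat\beta_{\rm D}\in\arg\min\{\|\beta\|_1:\|\mathbf U(\beta)\|_\infty\le\lambda\}.$$
Unlike [8], we do not linearize the constraint. For continuous covariates on a cube, $\ell(\beta)\le o(\|\beta\|_1)$ at infinity, so $\hat\beta_{\rm L}$ exists. It is feasible for the second problem, so $\hat\beta_{\rm D}$ exists too.

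### 3.3 Adaptive versions

Let $D=[0,R]^d$. The following rule uses the smoothness $\alpha$ and the covariance matrix $\Sigma$ of the covariates, defined in ($\mathcal C$.1) below. Put $\gamma=2\alpha/d$.

Let $\varphi$ be the Legendre polynomial of degree $d+1$ in the first coordinate, rescaled to $[0,1]^d$. Then $|\varphi|\le1$, and $\varphi$ is orthogonal to all polynomials of degree at most $d$. For a dyadic subcube $q$ of $D$ with side $r$, let $\varphi_q$ be $\varphi$ transported to $q$ by translation and dilation. For a function $\zeta$, define the contrast
$$\xi_q(\zeta)=r^{-\alpha-d}\int_q\varphi_q(u)\zeta(u)\,du .$$
Take two scales $r\le r'$ in $\{R2^{-k}:0\le k\le L^2\}$, and put $t=(r'/r)^{d(1+\gamma)}$. For each dyadic cube $q$ of side $r$, let $Q$ be the dyadic cube of side $r'$ that contains it. Set
$$y_q=\frac{\sum_{u\in X\cap q}\varphi_q(u)}{\max\{t,N(Q)\}},\qquad T=\Sigma^{-1}\sum_qy_q\,\xi_q(z)\in\mathbb R^p. \tag{2}$$
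The denominator limits the influence of crowded regions. Let $\hat S$ be the set of $j$ such that $|T_j|>L\|y\|$ for at least one pair of scales.

Now give coordinate $j$ its own tuning parameter, with $\lambda_j=0$ on $\hat S$ and $\lambda_j=\infty$ elsewhere. The adaptive lasso and the adaptive Dantzig selector then both reduce to maximizing $\ell$ over vectors supported in $\hat S$. We call this estimator $\hat\beta_{\rm A}$.

## 4. Asymptotic results

We use the following conditions.

**($\mathcal C$.1)** The field $z$ is centred, Gaussian and continuous, with $\operatorname{Cov}\{z(u),z(v)\}=\Gamma(u-v)\Sigma$. The eigenvalues of $\Sigma$ lie in $[c,C]$. The correlation function $\Gamma(u)=\int e^{i\omega^\top u}F(\omega)\,d\omega$ is fixed, $F$ is continuous, and $F(\omega)\asymp(1+\|\omega\|)^{-d-2\alpha}$ for some $0<\alpha<1$.

**($\mathcal C$.2)** $D=[0,R]^d$ with $R\ge1$. For fixed $w\ge0$ and $a>0$,
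$$|D|=\mu^{w+o(1)},\qquad s=\mu^{a+o(1)},\qquad 2s\le p\le\mu^C .$$

**($\mathcal C$.3)** The signal strength $B$ satisfies $1\le B\le\mu^C$ and $B/\sqrt{2L}\to b\in[0,\infty]$. The true parameter belongs to
$$\Theta=\big\{\beta:\ \beta\text{ has at most $s$ non-zero entries},\ |(\beta^\top\Sigma\beta)^{1/2}-B|\le B/L\big\}.$$

**($\mathcal C$.4)** The law of $X$ given $z$ depends on $z$ only through $\beta_0^\top z$. For a fixed $\kappa$ and every bounded function $k$,
$$\operatorname{Var}\Big\{\sum_{u\in X}k(u)\,\Big|\,z\Big\}\le\kappa\int_Dk^2\rho .$$

Condition ($\mathcal C$.1) covers Matérn covariances with smoothness below one, including the exponential covariance ($\alpha=1/2$). Condition ($\mathcal C$.2) covers infill asymptotics ($w=0$) and increasing domains, and allows $p\gg\mu$. In ($\mathcal C$.3), $B$ is essentially the standard deviation of $\beta_0^\top z(u)$. Having $s$ coefficients of order one gives $B^2\asymp s$ and $b=\infty$.

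The bound in ($\mathcal C$.4) holds if the pair correlation function $g$ satisfies $\sup_u\int_D\rho(v)|g(u,v)-1|\,dv\le\kappa-1$, a uniform version of the second-order condition of [8]. It also holds for Poisson processes, determinantal processes with Hermitian kernel, and Poisson cluster processes with bounded cluster size. No mixing condition or higher moment is needed.

Define
$$\vartheta=\min_{0\le x\le\sqrt w}\big\{(x-b)^2+\gamma\,(a-w+x^2)_+\big\}-(b-\sqrt w)_+^2,\qquad \mu_*=\mu^{1-\vartheta}, \tag{3}$$
with $\vartheta=\gamma a$ if $b=\infty$. Let $\Theta_*$ be the set of $\beta\in\Theta$ with exactly $s$ non-zero entries, each of modulus at least $B/(L\sqrt s)$.

**Theorem 4.1.** *Assume ($\mathcal C$.1)–($\mathcal C$.4).*

*(i) Rate. Let $a+\vartheta<1$, let $0<\varepsilon<(1-a-\vartheta)/4$, and take $\lambda=\mu^\varepsilon\sqrt{\mu_*}/B$. With probability tending to one, every lasso solution and every Dantzig solution satisfies*
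$$\|\hat\beta-\beta_0\|^2\le\mu^{4\varepsilon}B^2s/\mu_*. \tag{4}$$

*(ii) Oracle property. Let $a+\vartheta<1$ and $\beta_0\in\Theta_*$, and fix $\varepsilon>0$. With probability tending to one, $\hat S=S_0$, and $\hat\beta_{\rm A}$ equals the oracle estimator and satisfies (4).*

*(iii) Optimality of the rate. Let $X$ be Poisson given $z$. For every $\varepsilon>0$ and every estimator $\tilde\beta$,*
$$\inf_{\beta_0\in\Theta_*}\mathrm P\big\{\|\tilde\beta-\beta_0\|^2\le\mu^{-\varepsilon}B^2\min(1,s/\mu_*)\big\}\to0 .$$

*(iv) Optimality of the threshold. Let $X$ be Poisson given $z$, and let $a+\vartheta>1$. For every $\varepsilon>0$ and every selection rule $\tilde S$,*
$$\inf_{\beta_0\in\Theta_*}\mathrm P\big\{|\tilde S\triangle S_0|\le(1-\varepsilon)s\big\}\to0 .$$

The proof is given in Appendices A–C. When $a+\vartheta\ge1$, the zero estimator attains the bound in (iii), so the minimax exponent is determined in all cases. Formula (3) has three regimes.

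- If $b^2\le w-a$, then $\vartheta=0$, and this is the only such case. Thus $\mu$ is the right sample size exactly when $B^2\le2\log(|D|/s)+o(L)$.
- If $b\ge(1+\gamma)\sqrt w$, then $\vartheta=\gamma a$, which is the infill value. Enlarging the window brings no gain in the exponent.
- Otherwise $0<\vartheta<\gamma a$. The information comes from the region where $\beta_0^\top z\approx xB\sqrt{2L}$, with $x$ the minimizer in (3).

Coefficients of order one always fall in the second regime. Selection is then possible up to $s=\mu^{d/(d+2\alpha)+o(1)}$, and below this threshold the minimax squared error is $s^{2+2\alpha/d}\mu^{-1+o(1)}$. For planar covariates with exponential covariance, the threshold is $\mu^{2/3}$ and the error is $s^{5/2}/\mu$, up to factors $\mu^{o(1)}$.

The next result is non-asymptotic and uses none of ($\mathcal C$.1)–($\mathcal C$.4). It is proved in Appendix C.

**Theorem 4.2.** *Let $z_1,\dots,z_s$ be bounded measurable functions on a set $D$ of finite positive volume, and let $\tau>0$. Suppose that $D$ can be split into $n$ sets on each of which every $z_j$ varies by at most $1/(s\tau)$, and that $\Lambda=1+\log n\le s$. Let $\beta$ be uniform on a cube $\beta^\circ+[-\tau,\tau]^s$, and let $X$ be Poisson with intensity $\mu f_\beta$. Let $x>0$.*

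*(i) The probability that at least half of the eigenvalues of $\mathbf A(\beta)$ exceed $2x\Lambda/(s\tau^2)$ is at most $14/\log(1+x)$.*

*(ii) Every estimator satisfies*
$$\mathrm P\Big\{\|\tilde\beta-\beta\|^2\le e^{-1-x}\frac{\tau^2s^2}{s+2\mu\Lambda}\Big\}\le\frac{16}x .$$

*(iii) Conversely, let $n\ge\mu^2\ge4$, $\Lambda\le s$ and $\|\beta^\circ\|_\infty\le2\tau$. There are covariates, constant on each of $n$ sets of equal volume, and an estimator such that $\mathbb E\|\tilde\beta-\beta\|^2\le C\tau^2s^2/(s+2\mu\Lambda)$, with $C$ absolute.*

The hypothesis holds for all images with $n$ pixels. It also holds, with $\Lambda=O(\log\mu)$, for Hölder covariates of fixed exponent on a cube, when the Hölder constants, $|D|$ and $s\tau$ are polynomial in $\mu$.

In a model with an intercept, the normalized sensitivity matrix of [8] has smallest eigenvalue at most that of $\mathbf A$. Hence, if $s/\Lambda\to\infty$, the eigenvalue bound used in [8] holds for a vanishing fraction of the vectors in $[1,3]^s$, whatever the covariates. By (ii), no other method restores the rate $s/\mu$.

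## 5. Computational considerations

The lasso is a convex program, while the Dantzig problem is not. However, the proof of (4) applies to every feasible point whose $\ell_1$ norm is at most that of a lasso solution. A local search started at the lasso is therefore enough. In (2), only occupied cubes contribute, so each pair of scales requires at most $N(D)$ contrasts per covariate.

The value of $\lambda$ in Theorem 4.1(i) depends on $s$ and $B$. The estimator $\hat\beta_{\rm A}$ needs neither. It uses only $\alpha$, $\Sigma$ and $\log\mu$.

## 6. Discussion

With many informative covariates, the location of the points matters as well as their number. Lemma A.2 expresses $\mu_*$ as an expected count in which points in the most crowded cells are discounted.

The results have limits. Theorem 4.1 gives exponents but not logarithmic factors, and leaves selection at $a+\vartheta=1$ undecided. Unlike [8], we do not prove asymptotic normality. Covariates with $\alpha\ge1$ are not treated. Finally, ($\mathcal C$.4) generally fails for Thomas or log-Gaussian Cox processes with a fixed pair correlation function when the intensity is unbounded. The exponent for those models remains open.

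## Appendix A: Additional notation and auxiliary lemmas

We write $U\prec V$, or $V\succ U$, if $\mathrm P(U\le\mu^\epsilon V)\to1$ for every $\epsilon>0$, uniformly in $\beta_0\in\Theta$. By Markov's inequality, a non-negative variable is $\prec$ any of its conditional expectations.

Let $B_0=(\beta_0^\top\Sigma\beta_0)^{1/2}$ and $Y=\beta_0^\top z/B_0$, so that $Y$ has covariance $\Gamma$. As for single-index models [20], decompose
$$z=B_0^{-1}\Sigma\beta_0\,Y+z^\perp. \tag{5}$$
The entries of $B_0^{-1}\Sigma\beta_0$ are bounded. The Gaussian field $z^\perp$ has covariance $\Gamma(u-v)\Sigma^\perp$ with $0\preceq\Sigma^\perp\preceq\Sigma$, and is uncorrelated with $Y$. By ($\mathcal C$.4), it is independent of $(X,Y)$.

Let $r_0$ be the largest number $R2^{-k}$ with $r_0^\alpha\le1/(BL)$. The *coarse cubes* are the $n\le\mu^C$ dyadic cubes of side $r_0$. For $K$ a power of $2^d$, each splits into $K$ equal *$K$-subcubes*, whose side $r$ satisfies $Br^\alpha\asymp K^{-\gamma/2}/L$. For any set $q$, put $\mu_q=\int_q\rho$. Rank the coarse cubes so that their masses $\mu_Q$ are $m_1\ge m_2\ge\cdots$, and put $m_i=0$ for $i>n$. Define
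$$\mathcal M(s')=\sum_im_i\min\{1,(i/s')^\gamma\}.$$

For an integer $1\le s'\le s$, let $K_j$ be the least power of $2^d$ with $K_j\ge L^2\max(1,s'2^{-j})$. Split each coarse cube of rank $i\in[2^j,2^{j+1})$ into its $K_j$-subcubes, and call the resulting partition $\mathcal F(s')$. The partition $\mathcal P(s')$ is obtained from it by merging all coarse cubes of rank $i>s'$, if there are any, into one *remainder cell*. Both partitions are functions of $Y$, and
$$|\mathcal P(s')|\le CL^3s',\qquad K_j^{-\gamma}\le\min\{1,(i/s')^\gamma\}\quad\text{for } i\in[2^j,2^{j+1}). \tag{6}$$

**Lemma A.1.**

*(i) The following event $\mathcal E$ has probability tending to one: $\max_D|Y|\le L$, and $\log\rho$ oscillates by at most $K^{-\gamma/2}$ on every $K$-subcube, for all $1\le K\le\mu^{a+1}$.*

*(ii) If $\zeta$ has covariance $\Gamma$ and $q$ runs over dyadic cubes of a common side $r$, then $\operatorname{Var}\{\sum_qy_q\xi_q(\zeta)\}\le C\|y\|^2$ for every fixed $y$. If $r\le1$, then $\operatorname{Var}\xi_q(\zeta)\ge c$.*

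*(iii) There is $c_1>0$ such that, for any $M$ dyadic cubes of a common side $r\le1$ and any $\delta$ with $1/2\le\|\delta\|\le2$, with probability at least $1-2e^{-cM}$,*
$$\frac1M\sum_q\min\{1,|\xi_q(\delta^\top z)|\}\ge2c_1,\qquad\frac1M\sum_q\xi_q(\delta^\top z)^2\le C .$$

*(iv) On a finite subset of a translate of $h\mathbb Z^d$, $Y$ is distributed as $Y'+\sqrt{v(h)}\,G$. Here $Y'$ is centred Gaussian, and the entries of $G$ are independent standard normal variables, independent of $Y'$. Moreover, $v(h)\ge ch^{2\alpha}$ for $h\le1$, and $v(h)\to1$ as $h\to\infty$.*

*Proof.* (i) Since $\alpha<1$, the bound on $F$ gives $\mathbb E\{Y(u)-Y(v)\}^2\le C\|u-v\|^{2\alpha}$. Dudley's bound and the Borell–TIS inequality [1] show that the oscillation of $Y$ on a cube of side $r$ exceeds $Cr^\alpha(1+x)$ with probability at most $e^{-x^2}$. Take $x=C\sqrt L$ and a union bound over polynomially many cubes. Then note that $CB_0r^\alpha\sqrt L=o(K^{-\gamma/2})$. The maximum is bounded in the same way.

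(ii) Let $rk_q$, with $k_q\in\mathbb Z^d$, be the corner of $q$. The variance equals
$$\int\Big|\sum_qy_qe^{i\omega^\top k_q}\Big|^2|\hat\varphi(\omega)|^2\,r^{-d-2\alpha}F(\omega/r)\,d\omega ,$$
and $r^{-d-2\alpha}F(\omega/r)\asymp(r+\|\omega\|)^{-d-2\alpha}$. This gives the lower bound. The vanishing moments give $|\hat\varphi(\omega)|\le C\min(1,\|\omega\|^{d+1})$. The weight multiplying the trigonometric sum is thus at most $C(1+\|\omega\|)^{-d-2\alpha}$, whose periodization is bounded. Parseval's identity gives the upper bound.

(iii) By (ii), the first average has mean at least $4c_1$ for a suitable $c_1$. The square root of the second has bounded mean. Both are $CM^{-1/2}$-Lipschitz functions of a standard Gaussian vector, again by (ii). Gaussian concentration concludes.

(iv) By Parseval's identity, the covariance matrix on the lattice dominates $v(h)I$, where
$$v(h)=\inf_\omega\,(2\pi/h)^d\sum_{k\in\mathbb Z^d}F(\omega+2\pi k/h).$$
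One term has argument of norm at most $\pi\sqrt d/h$, which gives the first bound. As $h\to\infty$, these Riemann sums converge uniformly to $\int F=1$. ∎

For $b<\infty$, the next lemma rests on the level-counting argument for Derrida's random energy model [11].

**Lemma A.2.** *We have $\mu_*\prec\mathcal M(s)\prec\mu_*$ and $\sum_{i>s}m_i\prec\mu_*/B^2$.*

*Proof. Case $b<\infty$.* Here $B\prec1$, so the second claim follows from the first. Also $n=\mu^{w+o(1)}$. If $w=0$, then $\mu s^{-\gamma}\le\mathcal M(s)\le\mu(n/s)^\gamma$ and $\vartheta=\gamma a$, which suffices. Let $w>0$.

Let $x_1\ge x_2\ge\cdots$ be the values of $\max_QY/\sqrt{2L}$ over the coarse cubes, and let $n(x)=\#\{i:x_i\ge x\}$. For fixed $x\ge0$, the Borell–TIS inequality gives $n(x)\prec\mu^{w-x^2}$.

For fixed $0<x<\sqrt w$, apply Lemma A.1(iv) to $D\cap h\mathbb Z^d$ with a large fixed $h$. These $\mu^{w+o(1)}$ sites lie in distinct coarse cubes. By Markov's inequality, with probability tending to one, at least half of them have $Y'\ge-L^{1/4}$. Given $Y'$, each of those has $Y\ge x\sqrt{2L}$ independently, with probability at least $\mu^{-x^2/v(h)+o(1)}$. Since $h$ is arbitrary, $n(x)\succ\mu^{w-x^2}$.

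Using these bounds on finite grids of values of $x$, we obtain
$$x_i\le\sqrt{(w-\log_\mu i)_+}+o_{\rm P}(1)\quad\text{uniformly in }i,$$
and $x_i\ge\sqrt{w-y}-o_{\rm P}(1)$ for all $i\le\mu^y$, for each fixed $y\in(0,w)$.

Put $b_0=B_0/\sqrt{2L}$. Sum over the $O(L)$ dyadic blocks of ranks for an upper bound, and over $i\in[\mu^y/2,\mu^y]$ for a lower bound. For $\gamma'\in\{0,\gamma\}$, this gives
$$\log_\mu\sum_i\mu^{2b_0x_i}\min\{1,(i/s)^{\gamma'}\}=\max_{0\le y\le w}\big\{y+2b\sqrt{w-y}-\gamma'(a-y)_+\big\}+o_{\rm P}(1).$$
On $\mathcal E$, $m_i\asymp\mu^{1+2b_0x_i}/\sum_k\mu^{2b_0x_k}$. Subtracting the two maxima and substituting $y=w-x^2$ yields (3).

*Case $b=\infty$.* We first bound the number of near-maxima. Let $c_1,\dots,c_J$ be real numbers, let $G_1,\dots,G_J$ be independent standard normal variables, and let $t>0$. Then
$$\mathbb E\,\#\{i:c_i+G_i\ge\max_k(c_k+G_k)-t\}\le1+\exp\{t(1+t+\sqrt{2\log J})\}. \tag{7}$$
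Indeed, let $\bar\Phi$ be the normal tail function and $e_i=\max_{k\ne i}(c_k+G_k)-c_i$. The left side is $\sum_i\mathbb E\bar\Phi(e_i-t)$, while $\sum_i\mathbb E\bar\Phi(e_i)=1$. If $e_i>t+\sqrt{2\log J}$, then $\bar\Phi(e_i-t)\le1/J$. Otherwise $\bar\Phi(e_i-t)/\bar\Phi(e_i)$ is at most the exponential in (7), because the normal hazard rate at $x$ is at most $1+x_+$.

Fix a large constant $C_2$, and let $\mathcal H=\{u\in D:\rho(u)\ge\mu^{-C_2}\max\rho\}$. Apply Lemma A.1(iv) with $h^\alpha=\min(1,L/B)$. Then apply (7), given $Y'$, with
$$t=\frac{C_2L}{B_0\sqrt{v(h)}}\le C\max(1,L/B)=o(\sqrt L).$$
Each translate of $h\mathbb Z^d$ thus has at most $\mu^{o(1)}$ points in $\mathcal H$ in expectation. Averaging over translates gives $|\mathcal H|\prec h^d$. As $(h/r_0)^\alpha\le CL^2$, the number of coarse cubes contained in $\mathcal H$ is $\prec1$.

On $\mathcal E$ we have $\max\rho\le e\mu r_0^{-d}$, so the other coarse cubes have total mass at most $e^2n\mu^{1-C_2}$. For large $C_2$ this proves the second claim. It also gives $\mu s^{-\gamma}\le\mathcal M(s)\prec\mu s^{-\gamma}$. ∎

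## Appendix B: Proof of Theorem 4.1(i)–(ii)

### B.1 A basic inequality

For a set $q$, let $\bar\zeta_q=\mu_q^{-1}\int_q\zeta\rho$. Define
$$\mathcal K_q(\delta)=\log\Big[\mu_q^{-1}\int_qe^{\delta^\top(z-\bar z_q)}\rho\Big]\ge0,\qquad
\mathcal R(\delta)=\sum_{q\in\mathcal F(s)}\mu_q\min\{1,\mathcal K_q(\delta)\}.$$
The penalty will only have to dominate the part of the score that varies within cells. It is known in linear regression that correlated designs allow smaller tuning parameters [13].

**Lemma B.1.** *There are a variable $\chi^2\prec s$ and a vector $W$ with $\|W\|_\infty\prec\sqrt{\mu_*}/B$ such that, for all $\delta$,*
$$\ell(\beta_0+\delta)-\ell(\beta_0)\le\tfrac32\chi^2+\delta^\top W-\tfrac12\mathcal R(\delta).$$

*Proof.* Sums over $q$ run over $\mathcal P(s)$. Put
$$\chi^2=\sum_q\frac{\{N(q)-\mu_q\}^2}{\mu_q},\qquad W(\zeta)=\sum_q\sum_{u\in X\cap q}\{\zeta(u)-\bar\zeta_q\},\qquad W=W(z).$$
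With $\mu'_q=\mu\int_qf_{\beta_0+\delta}$, we have the identity
$$\ell(\beta_0+\delta)-\ell(\beta_0)=\sum_q\Big\{N(q)\log\frac{\mu_q'}{\mu_q}-\mu'_q+\mu_q\Big\}+\delta^\top W-\sum_qN(q)\mathcal K_q(\delta),$$
where we used $\sum\mu_q'=\sum\mu_q$. Maximizing each brace over $\mu'_q$ and using $\log x\le x-1$ bounds the first sum by $\chi^2$.

Next, $N(q)\ge\mu_q/2-\{N(q)-\mu_q\}^2/(2\mu_q)$. The last sum is therefore at least $\frac12\sum_q\mu_q\min(1,\mathcal K_q)-\frac12\chi^2$. By Jensen's inequality, $\mathcal K$ for the remainder cell is at least the mass-weighted average of $\mathcal K$ over its subcubes in $\mathcal F(s)$. Since $\min(1,\cdot)$ is concave and increasing, the stated inequality follows.

By ($\mathcal C$.4) and (6), $\mathbb E(\chi^2\mid Y)\le\kappa CL^3s$. Given $Y$ and a fixed $\zeta$, the variable $W(\zeta)$ is centred, with variance at most $\kappa\sum_q\int_q(\zeta-\bar\zeta_q)^2\rho$. On $\mathcal E$, (6) and Lemma A.2 then give
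$$\mathbb E\{W(Y)^2\mid Y\}\le C\Big\{\mathcal M(s)/B^2+L^2\sum_{i>s}m_i\Big\}\prec\mu_*/B^2 .$$
Let $\zeta$ be a copy of $Y$ independent of $(X,Y)$. The same bound holds for $\mathbb E\{W(\zeta)^2\mid Y\}$, because the mean square of $\zeta(u)-\bar\zeta_q$ is at most $Cr^{2\alpha}$ on a cube of side $r$, and at most 4 on the remainder cell. Hence $v=\mathbb E\{W(\zeta)^2\mid X,Y\}\prec\mu_*/B^2$.

Given $(X,Y)$, each $W(z_j^\perp)$ is centred Gaussian with variance at most $Cv$. A union bound over $j\le p$ and (5) finish the proof. ∎

### B.2 Curvature

**Lemma B.2.** *The infimum of $\mathcal R(\delta)/\|\delta\|^2$ over $0<\|\delta\|\le B$ with $\|\delta\|_1\le8\sqrt s\|\delta\|$ is $\succ\mu_*/B^2$.*

*Proof. Step 1.* Fix $j$ and a deterministic set of $2^j$ coarse cubes. Consider their $M=2^jK_j\ge L^2\max(s,2^j)$ subcubes. We claim that, with probability at least $1-e^{-cM}$,
$$\frac1M\sum_q\min\{1,|\xi_q(\delta^\top z)|\}\ge c_1\quad\text{for all }\|\delta\|=1,\ \|\delta\|_1\le8\sqrt s. \tag{8}$$

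We use Maurey's sampling argument [19]. Let $\mathbf e_l$ be the coordinate vectors, and let $\mathcal N$ be the set of averages of $k=\lceil C_3s\rceil$ elements of $\{0,\pm8\sqrt s\,\mathbf e_l:l\le p\}$. Then $\log|\mathcal N|=O(sL)=o(M)$. So, with the stated probability, Lemma A.1(iii) holds for all $\mathbf e_l$ and all elements of $\mathcal N$ with norm in $[1/2,2]$.

Each $\delta$ in (8) is the mean of a random element of $\{0,\pm8\sqrt s\,\mathbf e_l\}$. The average $\delta'$ of $k$ independent copies satisfies
$$\mathbb E_{\delta'}\Big[\|\delta'-\delta\|^2+\frac1M\sum_q\xi_q\{(\delta'-\delta)^\top z\}^2\Big]\le Cs/k .$$
For large $C_3$, some $\delta'\in\mathcal N$ makes the bracket at most $\min(1/4,c_1^2)$. This proves (8).

There are at most $n^{2^j}=e^{o(M)}$ choices of cubes, and $O(L)$ values of $j$. With probability tending to one, (8) holds for all of them. In particular it holds for the cubes with ranks in $[2^j,2^{j+1})$, whenever $2^{j+1}-1\le n$.

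*Step 2.* Work on $\mathcal E$. Let $q\in\mathcal F(s)$ have side $r$. Put $V=\delta^\top(z-\bar z_q)$, and let $\mathbb E_q$ denote integration against $\rho/\mu_q$ on $q$. This density is at least $1/(e|q|)$, so
$$\mathbb E_q|V|\ge\frac1{e|q|}\Big|\int_q\varphi_qV\Big|=e^{-1}r^\alpha|\xi_q(\delta^\top z)| .$$
We have $e^x-x\ge e^{-|x|}+|x|$, and $e^{-x}+x$ is convex. Since $\mathbb E_qV=0$, Jensen's inequality gives
$$\mathcal K_q(\delta)\ge\log\big(e^{-\mathbb E_q|V|}+\mathbb E_q|V|\big)\ge c\min(1,\mathbb E_q|V|)^2 .$$
As $r^\alpha\|\delta\|\le1$, it follows that
$$\min\{1,\mathcal K_q(\delta)\}\ge c\,r^{2\alpha}\|\delta\|^2\min\{1,|\xi_q(\delta^\top z)|/\|\delta\|\}^2 .$$
In block $j$, $\mu_q\ge m_{2^{j+1}-1}/(eK_j)$ and $r^{2\alpha}\asymp K_j^{-\gamma}/(BL)^2$. By (8) and the Cauchy–Schwarz inequality,
$$\mathcal R(\delta)\ge\frac{c\|\delta\|^2}{B^2L^{2+2\gamma}}\sum_j2^jm_{2^{j+1}-1}\min\{1,(2^j/s)^\gamma\}.$$
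The $m_i$ decrease. So the $j$th term dominates, up to a constant, the contribution of block $j+1$ to $\mathcal M(s)$, and the term $j=0$ also dominates that of block 0. Lemma A.2 concludes. ∎

### B.3 Rate of convergence

Let $\eta=\mu^{2\varepsilon}B\sqrt{s/\mu_*}$, which is eventually at most $B$. Let $H=\lambda\sqrt s\,\eta=\mu^{3\varepsilon}s$. By Lemmas B.1 and B.2, with probability tending to one,
$$\ell(\beta_0+\delta)-\ell(\beta_0)\le H+\tfrac\lambda2\|\delta\|_1-\tfrac12\mathcal R(\delta)\quad\text{for all }\delta, \tag{9}$$
$$\mathcal R(\delta)>26H\quad\text{whenever }\|\delta\|=\eta,\ \|\delta\|_1\le8\sqrt s\,\eta. \tag{10}$$
We now use the cone argument of [3], based on
$$\|\beta_0+\delta\|_1-\|\beta_0\|_1\ge\|\delta\|_1-2\sqrt s\|\delta\|. \tag{11}$$

*Lasso.* Let $\delta=t(\hat\beta_{\rm L}-\beta_0)$, with $t\in[0,1]$ and $\|\delta\|\le\eta$. By concavity, the penalized criterion at $\beta_0+\delta$ is at least its value at $\beta_0$. Then (9) and (11) give $\mathcal R(\delta)+\lambda\|\delta\|_1\le6H$. By (10), $\|\delta\|=\eta$ is impossible. Hence $\|\hat\beta_{\rm L}-\beta_0\|<\eta$ and $\|\hat\beta_{\rm L}-\beta_0\|_1\le6\sqrt s\,\eta$.

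*Dantzig selector.* Let $\hat\beta$ be feasible, with $\|\hat\beta\|_1\le\|\hat\beta_{\rm L}\|_1$. Suppose that $\delta=t(\hat\beta-\beta_0)$ has norm $\eta$ for some $t\in[0,1]$. Then $\|\beta_0+\delta\|_1\le\|\beta_0\|_1+6\sqrt s\,\eta$, so $\|\delta\|_1\le8\sqrt s\,\eta$ by (11). By concavity,
$$\ell(\beta_0+\delta)-\ell(\beta_0)\ge\delta^\top\mathbf U(\hat\beta)\ge-\lambda\|\delta\|_1 .$$
Now (9) gives $\mathcal R(\delta)\le26H$, contradicting (10). This proves Theorem 4.1(i).

*Oracle estimator.* If $\delta$ is supported in $S_0$ and $\|\delta\|=\eta$, then (9) and (10) give $\ell(\beta_0+\delta)<\ell(\beta_0)$. Thus the oracle estimator exists and satisfies (4). The same inequality shows that $X$ is non-empty and that no such $\delta^\top z$ is constant. The restricted likelihood is therefore strictly concave, and its maximizer is unique. ∎

### B.4 Sparsity property

It remains to prove that $\mathrm P(\hat S=S_0)\to1$. By (5), for each pair of scales,
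$$T=\frac{\beta_0}{B_0}\sum_qy_q\xi_q(Y)+T^\perp,\qquad T^\perp=\Sigma^{-1}\sum_qy_q\xi_q(z^\perp).$$
Given $(X,Y)$, Lemma A.1(ii) shows that each $T_j^\perp$ is centred Gaussian with variance at most $C\|y\|^2$. With probability tending to one, $\|T^\perp\|_\infty\le L\|y\|$ for all $O(L^4)$ pairs, and then $\hat S\subset S_0$. Since $\beta_0\in\Theta_*$, it suffices to find $\epsilon>0$ and a pair of scales for which $y\neq0$ with probability tending to one and
$$\sum_qy_q\xi_q(Y)\succ\mu^{\epsilon/2}\sqrt s\,\|y\|. \tag{12}$$

*Choice of scales.* Fix $\epsilon>0$ with $(1+\gamma)\epsilon<1-a-\vartheta$, and let $\bar m_i=\sum_{k\ge i}m_k$. Summation by parts gives
$$\mathcal M(s)\le C\sum_{i\le s}\bar m_i(i/s)^\gamma/i .$$
So some $i\le s$, depending on $Y$, has $\bar m_i(i/s)^\gamma\succ\mu_*$. Let $K$ be the least power of $2^d$ with $K\ge\mu^\epsilon s/i$. Take $r'=r_0$ and $r=r_0K^{-1/d}$, so that $t=K^{1+\gamma}$.

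By the choice of $\epsilon$, $t\le\bar m_i/i$ with probability tending to one. Put $\pi_Q=\min(1,\mu_Q/t)$ and $\Pi=\sum_Q\pi_Q$, the sum being over coarse cubes. Then $\Pi\ge i$. To see this, use the first $i$ cubes if $m_i\ge t$, and the cubes of rank at least $i$ otherwise.

We condition on $Y$ and work on $\mathcal E$, where $|\xi_q(Y)|\le CL$. By Lemma A.1(iii) and a union bound over $Q$ and $K$, we may also assume that $\sum_{q\subset Q}\xi_q(Y)^2\ge cK$ for every coarse cube $Q$.

*Deterministic denominators.* Define $y^0_q$ as in (2), with $\mu_Q$ in place of $N(Q)$. On $q$, the logarithm of $\rho|q|/\mu_q$ is at most $K^{-\gamma/2}$ in modulus. Expanding the exponential gives
$$\mathbb Ey_q^0=\frac{\mu_q}{\max(t,\mu_Q)}\big\{B_0r^\alpha\xi_q(Y)+O(K^{-\gamma})\big\}.$$
The prefactor is $\asymp\pi_Q/K$, and the brace is $O(K^{-\gamma/2})$. Together with ($\mathcal C$.4), this gives
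$$\mathbb E\sum_qy_q^0\xi_q(Y)\ge\Pi\big(cK^{-\gamma/2}/L-CLK^{-\gamma}\big),$$
$$\operatorname{Var}\sum_qy^0_q\xi_q(Y)\le CL^2\Pi/t,\qquad\mathbb E\|y^0\|^2\le C\Pi/t .$$

*Random denominators.* We have
$$\Delta_Q:=\sum_{q\subset Q}|y_q-y_q^0|\le\min\{1,N(Q)/t\}\,\frac{|N(Q)-\mu_Q|}{\max(t,\mu_Q)} .$$
The two factors have second moments at most $\pi_Q$ and $\kappa\pi_Q/t$, and the first is at most one. Hence $\mathbb E\Delta_Q\le\pi_Q\sqrt{\kappa/t}$ and $\mathbb E\Delta_Q^2\le\kappa\pi_Q/t$.

Since $\Pi\ge1$, the sum $\sum_qy_q\xi_q(Y)$ differs from $\mathbb E\sum_qy_q^0\xi_q(Y)$ by $\prec\Pi t^{-1/2}=\Pi K^{-\gamma/2}K^{-1/2}$. As $K\ge\mu^\epsilon$, we conclude that
$$\sum_qy_q\xi_q(Y)\succ\Pi K^{-\gamma/2},\qquad\|y\|^2\prec\Pi K^{-1-\gamma}.$$
Finally $\Pi K\ge\mu^\epsilon s$, which gives (12). ∎

## Appendix C: Proof of Theorem 4.1(iii)–(iv) and Theorem 4.2

We write $\mathsf h$ for differential entropy, $\mathsf I$ for mutual information and $\mathrm{KL}$ for Kullback–Leibler divergence. We use two facts.

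First, if $\log(f/\tilde f)$ oscillates by at most $\omega$, then
$$\mathrm{KL}(f\|\tilde f)\le\omega^2. \tag{13}$$
Indeed, the divergence equals $\int_0^1t\operatorname{Var}_t\{\log(f/\tilde f)\}\,dt$, where the variance is taken under the density proportional to $f^t\tilde f^{1-t}$.

Second, we use the functional Santaló inequality of Artstein-Avidan, Klartag and Milman, in the form of [16, Theorem 2]. Let $F_1,F_2\ge0$ be Borel functions on $\mathbb R^s$ with $F_1(x)F_2(y)\le e^{-x^\top y}$ for all $x,y$. If $F_1$ has barycentre 0, then $\int F_1\int F_2\le(2\pi)^s$.

### C.1 A lower bound for fixed covariates

The next proposition says that if $k$ points carry information $O(s)$, then $\mu\geq k$ points reduce the squared error by a factor of order at most $\mu/k$. Part (i) adapts the proof of the reverse logarithmic Sobolev inequality of [2] given in [4]. Part (ii) is inspired by the use of Santaló's inequality in polytope approximation [18].

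**Proposition C.1.** *Let $z_1,\dots,z_s$ be fixed and bounded, and let $\beta$ be uniform on a cube of half-side $\tau$. Given $\beta$, let $X$ be Poisson with intensity $\mu f_\beta$, and let $Z=(Z_1,\dots,Z_k)$ be an independent sample from $f_\beta$. Let $\iota$ be the logarithm of the ratio of the posterior density given $Z$ to the prior density, evaluated at $\beta$. Put $\mathcal D=\mathbb E(\iota\mid Z)$. Then:*

*(i) $\mathbb E[\log\det\{I+k\tau^2\mathbf A(\beta)\}\mid Z]\le2\mathcal D+5s$.*

*(ii) For every estimator $\tilde\beta(X)$ and every $x>0$,*
$$\mathrm P\Big\{\|\tilde\beta-\beta\|^2\le e^{-1-x}\frac{s\tau^2k}{k+\mu}\,\Big|\,Z\Big\}\le\frac{12+4\mathcal D/s}x .$$

*(iii) $\mathbb E(\mathcal D-\iota)_+\le s$.*

*Proof.* By translating and rescaling the parameter, assume that the cube is $\mathcal Q=[-1,1]^s$. Condition on $Z$ throughout. The posterior density on $\mathcal Q$ is $e^{-V}$, where $V-k\psi$ is affine. Thus $\mathbb EV(\beta)=\mathsf h(\beta)=s\log2-\mathcal D$.

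For $\xi\in\mathcal Q$, the field $x\mapsto(x-\xi)e^{-V(x)}$ has non-negative outward flux through $\partial\mathcal Q$. The divergence theorem gives
$$\mathbb E\{(\beta-\xi)^\top\nabla V(\beta)\}\le s. \tag{14}$$
Taking for $\xi$ a minimizer of $V$ on $\mathcal Q$ and using convexity, we get $\mathbb E\{V(\beta)-\min_{\mathcal Q} V\}\le s$. Since $\mathcal D-\iota=V(\beta)-\mathbb EV(\beta)$, this proves (iii).

Let $\tilde V(x)=V(x)+\|x\|^2/2$. Now let $\xi$ be the barycentre of $e^{-\tilde V}$ on $\mathcal Q$, and define
$$V^*(y)=\max_{x\in\mathcal Q}\{y^\top(x-\xi)-\tilde V(x)\}.$$
As $\int_{\mathcal Q}e^{-\tilde V}\ge e^{-s/2}$, Santaló's inequality gives $\log\int e^{-V^*}\le s\log(2\pi)+s/2$.

Let $G$ be an independent standard Gaussian vector, let $0\le\sigma\le1$, and put $\Xi=\nabla\tilde V(\beta)+\sigma G$. Since $\tilde V$ is 1-strongly convex,
$$V^*(\Xi)\le\nabla\tilde V(\beta)^\top(\beta-\xi)-\tilde V(\beta)+\sigma G^\top(\beta-\xi)+\sigma^2\|G\|^2/2 .$$
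Using (14) and $\|\beta\|^2/2-\beta^\top\xi\le3s/2$, we get $\mathbb EV^*(\Xi)\le3s-\mathsf h(\beta)$. By Gibbs' inequality,
$$\mathsf h(\Xi)\le\mathbb EV^*(\Xi)+\log\int e^{-V^*}\le\mathcal D+5s. \tag{15}$$
For $\sigma=0$, a change of variables gives $\mathsf h(\Xi)=\mathsf h(\beta)+\mathbb E\log\det\{I+k\mathbf A(\beta)\}$. This proves (i).

For (ii), take $\sigma^2=k/(k+\mu)$. Let $\beta'$ be the maximizer defining $V^*(\Xi)$, which is a function of $\Xi$. Its optimality condition gives
$$\{\nabla\tilde V(\beta')-\nabla\tilde V(\beta)\}^\top(\beta'-\beta)\le\sigma G^\top(\beta'-\beta).$$
The left side is at least $\|\beta'-\beta\|^2+k\,\mathrm{KL}(f_\beta\|f_{\beta'})$. Therefore
$$\|\beta'-\beta\|\le\sigma\|G\|,\qquad k\,\mathrm{KL}(f_\beta\|f_{\beta'})\le\sigma^2\|G\|^2/4 .$$
Comparing the law of $X$ with the Poisson law of intensity $\mu f_{\beta'}$ gives
$$\mathsf I(\beta;X\mid\Xi)\le\mu\,\mathbb E\,\mathrm{KL}(f_\beta\|f_{\beta'})\le s/4 .$$
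With (15), it follows that
$$\mathsf h(\beta\mid\Xi,X)\ge\mathsf h(\beta)+\mathsf h(\Xi\mid\beta)-\mathsf h(\Xi)-\frac s4\ge\frac s2\log(2\pi e\sigma^2)-2\mathcal D-\frac{21s}4 .$$
Since $\mathbb E\|\beta'-\beta\|^2\le\sigma^2s$, the law of $\beta$ given $(\Xi,X)$ has expected divergence at most $2\mathcal D+21s/4$ from $\mathcal N(\beta',\sigma^2I)$.

This Gaussian law gives mass at most $e^{-sx/2}$ to any ball of squared radius $e^{-1-x}s\sigma^2$, as one sees by multiplying its maximal density by the volume of the ball. Let $P$ be the probability in (ii). The data-processing inequality gives $Psx/2\le2\mathcal D+21s/4+\log2$, which proves (ii). ∎

### C.2 Information in a sample for Gaussian covariates

The proof of the next lemma uses the covering method of Yang and Barron [22].

**Lemma C.2.** *Assume ($\mathcal C$.1)–($\mathcal C$.3). Let $\beta$ have a prior $\pi$ on $\Theta$ and be independent of $z$. Given $(\beta,z)$, let $Z_1,\dots,Z_k$ be a sample from $f_\beta$, where $k\le s\mu^{\vartheta-\epsilon}$ for a fixed $\epsilon>0$. Put*
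$$\bar f(Z)=\int\prod_if_x(Z_i)\,\pi(dx),\qquad\iota=\log\Big\{\prod_if_\beta(Z_i)\Big/\bar f(Z)\Big\}.$$
*Then $\iota_+=o_{\rm P}(s)$.*

*Proof.* Let $\epsilon'=\min(a,\epsilon)/(2+2\gamma)$, $s'=\lceil s\mu^{-\epsilon'}\rceil$ and $J=\lceil\mu^{a+\vartheta+1}\rceil$. Consider the partitions $\mathcal P(s')$ produced by all possible rankings of the coarse cubes. Let $\mathcal G$ be the set of densities that are constant on the cells of such a partition, with cell probabilities proportional to integers in $\{1,\dots,J\}$. This set is deterministic, and $\log|\mathcal G|\le CL^4s'=o(s)$ by (6).

Given $(\beta,z)$, choose $\tilde f\in\mathcal G$ using the true ranking and the integers $\lceil J\mu_q/\mu\rceil$. On $\mathcal E$, the chain rule splits $\mathrm{KL}(f_\beta\|\tilde f)$ into three parts.

- The divergence between the cell probabilities is at most $|\mathcal P(s')|/J$.
- The conditional divergence on a $K_j$-subcube is at most $K_j^{-\gamma}$, by (13).
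- The conditional divergence on the remainder cell is at most $1+\log n$, since the conditional density there is at most $er_0^{-d}$.

By (6), Lemma A.2 and $\mathcal M(s')\le(s/s')^\gamma\mathcal M(s)$,
$$\mathrm{KL}(f_\beta\|\tilde f)\le CL\,\mathcal M(s')/\mu+|\mathcal P(s')|/J\prec\mu^{\gamma\epsilon'-\vartheta}.$$

Let $\bar f_{\mathcal G}$ be the uniform mixture of the $k$-fold products of the elements of $\mathcal G$. Then
$$\iota\le\sum_i\log\frac{f_\beta}{\tilde f}(Z_i)+\log|\mathcal G|+\log\frac{\bar f_{\mathcal G}(Z)}{\bar f(Z)} .$$
Given $(\beta,z)$, the positive part of the first term has mean at most $k\,\mathrm{KL}(f_\beta\|\tilde f)+1=o_{\rm P}(s)$. The ratio in the last term has mean at most one. Markov's inequality concludes. ∎

### C.3 Proof of Theorem 4.1(iii)–(iv)

(iii) We may assume $\varepsilon<a$. Let $\beta^\circ$ have its first $s$ entries equal and the others zero, with $\beta^{\circ\top}\Sigma\beta^\circ=B^2$. Perturb those $s$ entries by independent uniform variables on $[-\tau,\tau]$, where $\tau=B/(L^2\sqrt s)$. For large $\mu$ this prior is supported in $\Theta_*$.

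Take $k=\lfloor s\mu^{\vartheta-\varepsilon/2}\rfloor$, and apply Proposition C.1 given $z$. Lemma C.2 and Proposition C.1(iii) give $\mathcal D=O_{\rm P}(s)$. With $x=\sqrt L$, the conditional probability in Proposition C.1(ii) tends to zero in probability, hence in mean. Moreover, for large $\mu$,
$$e^{-1-x}\frac{s\tau^2k}{k+\mu}\ge\mu^{-\varepsilon}B^2\min(1,s/\mu_*).$$
The infimum over $\Theta_*$ is at most the prior average, which proves (iii).

(iv) Choose one index from each pair $\{2j-1,2j\}$, $j\le s$, uniformly and independently. Give the chosen indices equal positive coefficients, scaled so that $\beta^\top\Sigma\beta=B^2$. For large $\mu$ this prior is supported in $\Theta_*$.

For a fixed set $S$, the pairs contribute to $|S\triangle S_0|$ independent variables in $[0,2]$ with mean one. By Hoeffding's inequality, the prior probability of $|S\triangle S_0|\le(1-\varepsilon)s$ is at most $e^{-\varepsilon^2s/2}$.

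Let $k=\lceil2\mu\rceil$. Outside an event of vanishing probability, $X$ can be realized as the first $N$ points of $Z$, with $N$ an independent Poisson variable of mean $\mu$. So we may regard $\tilde S$ as a function of $(z,Z,N)$. Change measure to the law under which $\beta$ is independent of $(z,Z,N)$. The likelihood ratio is $e^\iota$, so
$$\mathrm P\{|\tilde S\triangle S_0|\le(1-\varepsilon)s\}\le\mathrm P(\iota>\varepsilon^2s/4)+e^{\varepsilon^2s/4}e^{-\varepsilon^2s/2}+o(1).$$
Since $a+\vartheta>1$, Lemma C.2 applies, and the right side tends to zero. ∎

### C.4 Proof of Theorem 4.2

(i)–(ii) On each of the $n$ sets, $\log(f_\beta/f_{\beta^\circ})$ oscillates by at most one. The label of the set containing $Z_1$ has entropy at most $\log n$. The chain rule and (13) give $\mathsf I(\beta;Z_1)\le\Lambda$.

Take $k=\lfloor s/\Lambda\rfloor\ge s/(2\Lambda)$. The $Z_i$ are independent given $\beta$, so $\mathbb E\mathcal D=\mathsf I(\beta;Z)\le k\Lambda\le s$. Part (ii) now follows from Proposition C.1(ii). On the event in (i), the log-determinant in Proposition C.1(i) is at least $(s/2)\log(1+x)$. It is non-negative with mean at most $7s$, so Markov's inequality proves (i).

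(iii) Let $\eta^2=\log n/(18s\tau^2)$. On the $i$th set, let $z=\eta\epsilon_i$, where the $\epsilon_i$ are independent and uniform on $\{-1,1\}^s$. Fix $\beta$ in the cube and put $t=\eta\beta$. Then $\|t\|^2\le\frac12\log n$ and $\|t\|_\infty\le1$.

Let $v_i=e^{t^\top\epsilon_i}/\prod_j\cosh t_j$. With $\tanh$ applied coordinatewise,
$$\mathbb Ev_i=1,\qquad\mathbb E\{v_i(\epsilon_i-\tanh t)\}=0,\qquad\mathbb Ev_i^2\le e^{\|t\|^2}\le\sqrt n .$$
The mean of $z/\eta$ under $f_\beta$ is $m=\sum v_i\epsilon_i/\sum v_i$. The event $\sum v_i<n/2$ has probability at most $4/\sqrt n$. Splitting on it gives $\mathbb E\|m-\tanh t\|^2\le32s/\sqrt n\le32s/\mu$.

The statistic $\hat m=(\mu\eta)^{-1}\sum_{u\in X}z(u)$ satisfies $\mathbb E\|\hat m-m\|^2=s/\mu$. Clip its entries to $[-\tanh1,\tanh1]$, apply $\tanh^{-1}$, and divide by $\eta$. The resulting estimator has mean squared error at most $Cs/(\mu\eta^2)\le C\tau^2s^2/(\mu\Lambda)$.

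Averaging over $\beta$ shows that some realization of the $\epsilon_i$ achieves this bound. The constant estimator $\beta^\circ$ has squared error at most $s\tau^2$. The better of the two estimators proves (iii). ∎
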